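# A Short Analysis of Greedy Query Rewriting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of choosing query rewrites for search advertising, where each query may receive at most $K$ rewrites and each rewrite may serve a bounded number of queries. The main theorem of Malekian, Chang, Kumar, and Wang states that the greedy algorithm obtains at least $(e-1)/(2e-1)$ of the optimal benefit. We give a short, self-contained proof that replaces their charging scheme with one price per rewrite and a single recurrence. The proof applies whenever the objective is a sum of normalized, non-decreasing, submodular functions, one per query. It also gives the exact worst-case ratio of the algorithm for every $K$, when ties may be broken arbitrarily.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

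**General Terms:** Algorithms, Theory

**Keywords:** Query rewriting, Greedy algorithm, Submodularity, $b$-matching

## 1. INTRODUCTION

A search engine can find ads for a query by looking up related keywords, called rewrites. Only a few rewrites can be stored for each query, and no rewrite should be used so often that users keep seeing the same ads. Rewrites of the same query may also lead to the same ads, so their benefits need not add up.

**Greedy rewriting.** Malekian, Chang, Kumar, and Wang [10] modeled this as a covering problem with degree bounds on both queries and rewrites, which they call the *cardinality version*. General results on matroid intersection guarantee the greedy algorithm one third of the optimum. Their main theorem [10, Theorem 4] raises the guarantee to $(e-1)/(2e-1)\approx 0.387$.

**Our contributions.** We give a simpler proof of this theorem, for the same algorithm and the same instances. Let ALG be the benefit of the greedy solution, let OPT be the optimal benefit, and put
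$$\alpha_K=1-(1-1/K)^K\ \ge\ 1-1/e .$$
We show that
$$\mathrm{ALG}\ \ge\ \alpha_K\,(\mathrm{OPT}-\mathrm{ALG}),$$
which rearranges to the theorem. All we need of each query's benefit function is that it is non-decreasing, submodular, and zero on the empty set. We verify this directly for the benefit function of [10]. For every $K$, we also give an instance on which equality holds under unfavorable tie-breaking. The weighted version in [10] is a separate problem, and we do not treat it.

### 1.1 Why is the proof simpler?

The argument in [10] splits the optimal edges missed by the algorithm into two classes, according to the endpoint that blocked them. One class is mapped injectively to greedy edges. The other is handled by a recurrence at each query. The two estimates must then be combined. This step is delicate and is not spelled out in [10]: the first estimate bounds what edges add on top of the greedy solution, while the second bounds what edges are worth by themselves.

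We keep the two underlying observations, that a full rewrite was spent on good edges and that greedy steps close a gap geometrically. We record the first as a *price*: the gain earned through a rewrite, divided by its capacity. One inequality then holds for every edge, optimal or not, and summing it gives one recurrence for the whole instance. The partition, the injection, and the combining step all disappear.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the problem. The proof is in Section 4 and the matching example is in Section 5. Section 6 concludes.

## 2. RELATED WORK

**Query rewriting.** The model, the algorithm, and the constant $(e-1)/(2e-1)$ are due to Malekian et al. [10]. Theirs is the only earlier proof of this guarantee that we know of.

**Submodularity and greedy algorithms.** The recurrence we use is that of Nemhauser, Wolsey, and Fisher [11], who proved the ratio $\alpha_K$ under one cardinality constraint. Fisher, Nemhauser, and Wolsey [4] proved the ratio $1/(M+1)$ for $M$ matroids. Ferdous et al. [3] obtained $1/3$ for locally greedy algorithms on submodular $b$-matching. Local search achieves $1/2-\epsilon$ for two matroids [7], so the point of the theorem is what plain greedy achieves. Our tight example extends the standard one for maximum coverage (see [6]).

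**Prices.** Pricing an item by the marginal value at which it is allocated is a familiar idea; see the greedy analysis of Lehmann, Lehmann, and Nisan [8]. Levin and Wajc [9] use vertex potentials, scaled by capacity, for streaming submodular $b$-matching. Chakrabarty and Cote [1] give a dual-fitting analysis of greedy under one cardinality constraint. Ratios of the form $\alpha/(1+\alpha)$ also arise in assignment problems, for algorithms that repack a whole bin with an $\alpha$-approximate subroutine [2, 5]. Here, by contrast, the choices of different queries are interleaved.

None of these results is assumed in our proofs.

## 3. FORMULATION

An instance has finite sets $Q$ of queries, $W$ of rewrites, and $A$ of ads. An edge $(q,w)\in E_Q\subseteq Q\times W$ allows $w$ to be a rewrite of $q$. Rewrite $w$ serves a set $\Gamma(w)\subseteq A$ of ads, and ad $a$ has benefit $\beta_q(a)\ge0$ for query $q$.

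**Notation.** For $R\subseteq W$, let $\Gamma(R)=\bigcup_{w\in R}\Gamma(w)$. Given an integer $d\ge1$, the *max $d$-benefit* $f_q(R)$ is the sum of the $d$ largest benefits $\beta_q(a)$ with $a\in\Gamma(R)$, or of all of them if there are fewer than $d$. We write
$$f_q(w\mid R)=f_q(R\cup\{w\})-f_q(R).$$

**Cardinality version.** We are given an integer $K\ge1$ and a capacity $D(w)$ for each rewrite. A solution is a subset of $E_Q$ in which

(a) each query lies on at most $K$ edges, and

(b) each rewrite $w$ lies on at most $D(w)$ edges.

Its benefit is $\sum_q f_q(R_q)$, where $R_q$ is the set of rewrites it gives to $q$. The goal is to maximize this benefit. Rounding capacities down and deleting rewrites of capacity zero does not change the set of solutions, so we take each $D(w)$ to be a positive integer.

**Background.** We use the diminishing-returns form of submodularity.

**Definition 1.** A function $f:2^W\to\mathbb R$ is *normalized, non-decreasing, and submodular* if $f(\emptyset)=0$ and
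$$f(w\mid R)\ \ge\ f(w\mid R')\ \ge\ 0\qquad\text{for all } w\in W \text{ and } R\subseteq R'\subseteq W .$$

For such a function and any $R,O\subseteq W$, adding the elements of $O$ to $R$ one at a time gives
$$f(O)\ \le\ f(R\cup O)\ \le\ f(R)+\sum_{w\in O}f(w\mid R). \tag{1}$$

## 4. ANALYSIS OF THE CARDINALITY VERSION

We first check that the benefit of one query satisfies Definition 1. After that, the ads play no role in the proof.

### 4.1 Warmup: The benefit of a single query

**Lemma 2.** *The max $d$-benefit $f_q$ is normalized, non-decreasing, and submodular.*

**Proof.** Clearly $f_q(\emptyset)=0$. For a set $X$ of ads, let $\tau(X)$ be its $d$-th largest benefit, or $0$ if $|X|<d$. Inserting an ad $a$ into $X$ raises the sum of the top $d$ benefits by $\max\{0,\beta_q(a)-\tau(X)\}$ if $a\notin X$, and by $0$ otherwise. This increase is non-negative. It can only shrink as $X$ grows, because $\tau$ is non-decreasing.

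Given $R\subseteq R'$, insert the ads of $\Gamma(w)$ one at a time, in the same order, into $\Gamma(R)$ and into $\Gamma(R')$. The first set stays inside the second, so summing the increases gives $f_q(w\mid R)\ge f_q(w\mid R')\ge0$. ∎

### 4.2 The general case

Call an edge $(q,w)\in E_Q$ *available* if it has not been chosen, $q$ holds fewer than $K$ rewrites, and $w$ has been used fewer than $D(w)$ times. Its *gain* is $f_q(w\mid R_q)$, where $R_q$ is the set that $q$ currently holds.

> **Algorithm GENERAL-GREEDY**
>
> Start with $R_q=\emptyset$ for every query $q$.
> While some edge is available,
> &emsp;choose an available edge $(q,w)$ of largest gain and add $w$ to $R_q$.

Ties are broken arbitrarily. The version in [10] also examines and discards edges that violate a constraint. Such edges never become available again, so the two descriptions make the same choices.

**Theorem 3.** *Suppose every $f_q$ is normalized, non-decreasing, and submodular, as the max $d$-benefit is. Then Algorithm GENERAL-GREEDY satisfies*
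$$\mathrm{ALG}\ \ge\ \frac{\alpha_K}{1+\alpha_K}\,\mathrm{OPT}\ \ge\ \frac{e-1}{2e-1}\,\mathrm{OPT}.$$

**Proof.** Let the price $p(w)\ge 0$ be the total gain of the steps that use $w$, divided by $D(w)$. The gains of all steps add up to ALG, so
$$\sum_w D(w)\,p(w)=\mathrm{ALG}.$$
Let $R_q^i$ consist of the first $i$ rewrites that $q$ receives, or all of them if it receives fewer. Put $g_q^i=f_q(R_q^{i+1})-f_q(R_q^i)\ge0$. We claim that for every $(q,w)\in E_Q$ and $0\le i<K$,
$$f_q(w\mid R_q^i)\ \le\ g_q^i+p(w). \tag{2}$$

If $w\in R_q^i$, the left side is zero. Otherwise, pause the algorithm just before $q$ receives its $(i+1)$-st rewrite, or at the end if that never happens. At this moment $q$ holds exactly $R_q^i$, which has fewer than $K$ elements.

- *If $w$ has been used fewer than $D(w)$ times,* then $(q,w)$ is available. So the run has not ended, and the gain $g_q^i$ of the next step is at least $f_q(w\mid R_q^i)$.
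- *If $w$ has been used $D(w)$ times,* then just before each of those steps, $(q,w)$ was available and $q$ held a subset of $R_q^i$. By the greedy rule and submodularity, each of those steps gained at least $f_q(w\mid R_q^i)$. Hence their average $p(w)$ is at least this large.

This proves (2).

Now let $V_i=\sum_q f_q(R_q^i)$, so that $V_0=0$ and $V_K=\mathrm{ALG}$. Let $O_q$ be the set of rewrites of $q$ in an optimal solution. Each $O_q$ has at most $K$ elements, and each $w$ belongs to at most $D(w)$ of these sets. Thus (1) and (2) give, for $0\le i<K$,
$$\mathrm{OPT}\ \le\ \sum_q\Big(f_q(R_q^i)+\sum_{w\in O_q}\big(g_q^i+p(w)\big)\Big)\ \le\ V_i+K(V_{i+1}-V_i)+\mathrm{ALG}.$$
With $T=\mathrm{OPT}-\mathrm{ALG}$, this says that
$$T-V_{i+1}\ \le\ (1-1/K)(T-V_i).$$
Iterating yields $T-\mathrm{ALG}\le(1-1/K)^K\,T$, that is, $\mathrm{ALG}\ge\alpha_K(\mathrm{OPT}-\mathrm{ALG})$. Rearranging gives the first inequality of the theorem, and $\alpha_K\ge1-1/e$ gives the second. ∎

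## 5. A TIGHT EXAMPLE

This section is not needed for Theorem 3. It shows that the short proof loses nothing in the worst case.

**Theorem 4.** *For every $K\ge1$, there is a max $d$-benefit instance, with $d=K(K+1)$ and unit capacities, on which some way of breaking ties gives $\mathrm{ALG}=\frac{\alpha_K}{1+\alpha_K}\mathrm{OPT}>0$.*

**Proof.** Let $\theta=1-1/K$, with $0^0=1$. Arrange $d$ ads in $K+1$ rows and $K$ columns, with benefits that do not depend on the query. Row $i\le K$ has total benefit $\theta^{i-1}/K$, and row $K+1$ has total benefit $\theta^K$. Each total is spread evenly over its row. Then rows $i,\dots,K+1$ together have benefit $\theta^{i-1}$. Since there are only $d$ ads, every covered ad counts.

For $1\le i,j\le K$, let rewrite $w_i$ serve row $i$ and let rewrite $u_j$ serve column $j$. Query $q_0$ is adjacent to all $2K$ rewrites. For $1\le i\le K$, query $q_i$ is adjacent only to $w_i$.

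Let $i\le K$, and suppose the first $i-1$ steps gave $w_1,\dots,w_{i-1}$ to $q_0$. Each edge $(q_0,u_j)$ now has gain $\theta^{i-1}/K$. The other available edges are $(q_0,w_\ell)$ and $(q_\ell,w_\ell)$ for $\ell\ge i$, with gain $\theta^{\ell-1}/K$. So the algorithm may choose $(q_0,w_i)$ next. After $K$ such steps no edge is available, and $\mathrm{ALG}=1-\theta^K=\alpha_K$.

Giving all the $u_j$ to $q_0$ and each $w_i$ to $q_i$ has benefit $1+\alpha_K$. By Theorem 3, this is optimal. ∎

As $K\to\infty$, the ratio tends to $(e-1)/(2e-1)$. No larger constant is therefore valid for all $K$ under arbitrary tie-breaking.

## 6. CONCLUSIONS

In the cardinality version, competition for rewrites changes the classical greedy analysis in only one way: it lowers the target from OPT to $\mathrm{OPT}-\mathrm{ALG}$. Pricing each rewrite by its gain per unit of capacity shows this directly. The usual recurrence then gives the guarantee of Malekian et al., along with the exact worst-case ratio for each $K$ under arbitrary tie-breaking.
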